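# Benign Nonconvexity in Nonnegative Low-rank $K$-means via a Concave Column Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Factoring the $K$-means semidefinite program (SDP) as $Z=UU^\top$, with $U\ge0$ of width $r$, gives scalable algorithms. Their global guarantees have rested on an unproved assumption of benign nonconvexity. We prove versions of this assumption after adding a small concave penalty on the columns of $U$. We use no log barrier, impose the trace constraint as an upper bound, and study exact second-order critical points, which include all local minimizers.

For every dataset and every $r\ge50$, each such point is within $100\,\mathrm{diam}^2K/r$ per sample of the best nonnegative factor of any width. If the SDP is exact with relative sharpness $\gamma$ and $r>CK/\gamma^3$, each such point factors the optimal membership matrix exactly. These two results do not give an algorithm, because criticality includes a copositivity condition.

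We then consider Gaussian mixtures with a fixed number of clusters whose proportions and distance ratios converge. A trace-penalized variant, tuned to the noise level and the scale of separation, has the planted clustering as its only second-order critical point. This holds at every fixed $r>K$, in any dimension, down to the exact recovery threshold, and the formulation does not use $K$ or the cluster sizes. In this setting eigenvector computations replace the copositivity condition.

## 1 Introduction

Let $X_1,\dots,X_n\in\mathbb R^d$ be data with similarity matrix $S=XX^\top$. A partition $G_1,\dots,G_K$ of $[n]$ has a membership matrix $Z$, with $Z_{ij}=1/|G_k|$ if $i,j\in G_k$ and $Z_{ij}=0$ otherwise. The $K$-means problem maximizes $\langle S,Z\rangle$ over membership matrices. Peng and Wei (2007) relaxed it to an SDP, which we write with the trace constraint as an inequality:
$$
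\max\{\langle S,Z\rangle:\ Z\succeq0,\ Z\ge0,\ Z\mathbf 1=\mathbf 1,\ \operatorname{tr}Z\le K\}.\tag{1}
$$
This relaxation recovers Gaussian mixtures down to the information-theoretic threshold (Chen and Yang, 2021), but it has $n^2$ variables. Zhuang et al. (2024) and Xu et al. (2025) instead optimize over a nonnegative factor:
$$
\max_{U\in\mathbb R^{n\times r}}\{\langle S,UU^\top\rangle:\ U\ge0,\ UU^\top\mathbf 1=\mathbf 1,\ \|U\|_F^2\le K\}.\tag{2}
$$

Xu et al. take Newton steps on a barrier version of (2) in time linear in $n$. Their route to a global solution is their Assumption 1: in the average-case regime where the SDP is exact, approximate second-order critical points lie near a global optimum. Their evidence is numerical. Existing theory points the other way, since nonnegative factorizations can have spurious local minima at every search rank (R. Y. Zhang, 2025).

The difficulty is that columns get trapped. Many columns can be spent on one region of the data while a single column serves two clusters elsewhere. Nonnegativity prevents the surplus columns from rotating to where they are needed. Adding columns does not remove such points, because the new columns can be trapped too (Example 1). This paper shows that a penalty whose total value tends to zero as $r$ grows releases them, on every dataset.

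### 1.1 Contributions: global guarantees for all local minimizers

Our first contribution is a guarantee for *arbitrary data and kernels*. With the penalty, every second-order critical point is optimal for (2) up to an error of $O(K/r)$ per sample, in units of the squared diameter (Theorem 1). The comparison is with nonnegative factors of any width. The constant depends on neither $n$ nor $d$.

Our second contribution is a *deterministic and exact* counterpart of the assumption of Xu et al. If the SDP is exact with sharpness $\gamma$ and $r>CK/\gamma^3$, then every second-order critical point factors the optimal membership matrix (Theorem 2). No model for the data is needed, and the cluster sizes need not be known.

Our third contribution concerns the *small rank used in practice*. For Gaussian mixtures of fixed shape, a trace-penalized variant is benign already at $r=K+1$, down to the recovery threshold, with $K$ unknown (Theorem 3). From any initial point, a bounded number of calls to a local solver, separated by eigenvector steps, reaches the planted partition.

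We do not prove the assumption for the unmodified barrier problem. We also do not treat approximate critical points or bound the iteration count of a local solver.

### 1.2 Related work

For factors without sign constraints (Burer and Monteiro, 2003), there are exact landscape guarantees at large rank (Boumal et al., 2020). There are also error bounds of order $1/r$ for Max-Cut-type programs (Mei et al., 2017). Theorem 1 is a nonnegative analogue of the latter. For (2), Zhuang et al. (2024) prove linear convergence near the solution. To our knowledge, no published result controls all local minimizers of such a formulation on arbitrary data, or on general instances where the SDP is exact.

Our proofs use two known ideas. First, a local minimizer with a zero column certifies global optimality (Bach et al., 2008; Haeffele and Vidal, 2020). Second, concave penalties exclude small nonzero components (Chen et al., 2010; Pieper and Petrosyan, 2022). Our penalty is the minimax concave penalty of C.-H. Zhang (2010). The new obstacle is the constraint $UU^\top\mathbf 1=\mathbf 1$. A column cannot shrink unless others take over its data points, and this may carry a first-order cost that no concavity can offset. Lemmas 2 and 3 show that this does not happen for small columns.

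Penalizing the trace to avoid specifying $K$ is discussed for the SDP by Chen and Yang (2021, Remark 3.1). The trapped configurations resemble the local minima of ordinary $K$-means described by Qian et al. (2022). Our eigenvector step is related to the splitting methods of Boley (1998) and Hong et al. (2022).

## 2 Background

### 2.1 Exactness of the SDP

In Sections 2 and 3, $S$ is any symmetric matrix and $K\ge2$. Fix $B>0$ with
$$
|(e_i-e_{i'})^\top S(e_j-e_{j'})|\le B\qquad\text{for all }i,i',j,j'.
$$
For $S=XX^\top$ one can take the squared diameter of the data. For a kernel with values in $[0,1]$ one can take $B=2$. Averaging gives
$$
|x^\top Sy|\le\tfrac B4\|x\|_1\|y\|_1\qquad\text{whenever }\mathbf 1^\top x=\mathbf 1^\top y=0.\tag{3}
$$

Let $Z^\star$ be the membership matrix of a partition with sizes $n_1,\dots,n_K$. For $Z$ feasible in (1), put
$$
\rho(Z)=K-\langle Z^\star,Z\rangle=\sum_k\frac1{n_k}\sum_{i\in G_k,\ j\notin G_k}Z_{ij}.
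$$
Since $0\preceq Z\preceq I$, we have $\|Z-Z^\star\|_F^2\le2\rho(Z)$. We call the SDP *exact with sharpness* $\gamma\in(0,1]$ if
$$
\langle S,Z^\star-Z\rangle\ge\gamma\,nB\,\rho(Z)\qquad\text{for all }Z\text{ feasible in (1)}.\tag{4}
$$

The usual certificate of uniqueness (Chen and Yang, 2021, Section 3.2) implies (4). It consists of a dual optimal solution whose multipliers for $Z_{ij}\ge0$ are at least some $N_{\min}>0$ across clusters. Weak duality then gives (4) with $\gamma=\min\{1,\,N_{\min}\min_kn_k/(nB)\}$.

### 2.2 Critical points under nonnegativity constraints

A feasible point $U$ is *second-order critical* for minimizing $f$ if
$$
f(U(t))\ge f(U)-o(t^2)\qquad(t\to0^+)
$$
along every feasible $C^2$ curve with $U(0)=U$. Every local minimizer has this property. At a zero column it amounts to a copositivity condition, which is hard to test in general (Murty and Kabadi, 1987).

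It helps to view $U$ as a soft assignment. For each nonzero column $u_j$, set
$$
m_j=(\mathbf 1^\top u_j)^2,\qquad p_j=\sqrt{m_j}\,u_j,\qquad q_j=p_j/m_j .
$$
The constraint $UU^\top\mathbf 1=\mathbf 1$ says that $P=[p_j]$ has unit row sums. Column $j$ has mass $m_j=\mathbf 1^\top p_j$, the vector $q_j$ is a probability vector, and $UU^\top=\sum_jm_jq_jq_j^\top$. Conversely, every row-stochastic $P$ gives such a factor through $u_j=p_j/\sqrt{m_j}$.

**Example 1.** Put $n/3$ points at each of $0,1,3\in\mathbb R$, and let $K=3$. The SDP is exact, with $B=9$ and $\gamma=1/54$. Assign the points at $0$ and $1$ to column 1, and divide each point at $3$ equally among the other $r-1$ columns.

Up to a constant, the negated objective of (2) is $\sum_{ij}P_{ij}|X_i-c_j|^2$ with $c_j=X^\top q_j$. Its partial derivatives are $|X_i-c_j|^2$. Near our point, moving mass between column 1 and the others therefore strictly increases the cost, while redistributing the points at $3$ among columns $2,\dots,r$ changes nothing. So this point is a local optimum of (2) for every $r\ge3$, and its gap is $n/6$.

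## 3 Formulation and landscape for arbitrary data

Given $L,\tau>0$, let $\psi$ be the concave function with
$$
\psi(0)=0,\qquad\psi'(s)=L(\tau-s)_+,
$$
and write $h=\psi'(0)=L\tau$. We consider
$$
\min_{U\in\mathbb R^{n\times r}}\Big\{f(U)=\langle\lambda I-S,UU^\top\rangle+\sum_{j=1}^r\psi(s_j):\ U\ge0,\ UU^\top\mathbf 1=\mathbf 1,\ \|U\|_F^2\le\kappa\Big\},\tag{5}
$$
where the *size* of column $j$ is
$$
s_j=u_j^\top Qu_j,\qquad Q=\frac1\kappa I+\frac1n\mathbf 1\mathbf 1^\top .
$$
The penalty and its gradient cost $O(nr)$ to evaluate. In this section we take
$$
\lambda=0,\qquad\kappa=K,\qquad L=10nBK,\qquad\tau=5/r.\tag{6}
$$
Then (5) has the same feasible set as (2). Since $\sum_js_j\le2$, the penalty lies between $0$ and $100nBK/r$.

Let $\mathcal C$ be the set of matrices $VV^\top$ with $V\ge0$ of any width and $VV^\top\mathbf 1=\mathbf 1$. It contains all membership matrices.

**Theorem 1 (Arbitrary data).** *Let $S$ be symmetric, $K\ge2$ and $r\ge50$. Every second-order critical point $U$ of (5)–(6) satisfies*
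$$
\langle S,UU^\top\rangle\ \ge\ \max_{Z'\in\mathcal C,\ \operatorname{tr}Z'\le K}\langle S,Z'\rangle-\frac{100\,nBK}{r}.
$$

The proof uses both the slope and the curvature of $\psi$. The slope forces a small column to spread out, so that it holds only a small share of each data point. The other columns can then absorb a rescaling of this column in either direction, and the curvature makes that rescaling unstable. Hence all but one of the nonzero columns are large. Since the sizes sum to at most 2, some columns must be zero. Criticality at those columns gives the global bound.

When the SDP is exact, the error disappears at a finite rank.

**Theorem 2 (Exact benign nonconvexity).** *Suppose the SDP is exact with sharpness $\gamma$, and $r>5\cdot10^4\,K/\gamma^3$. Then every second-order critical point $U$ of (5)–(6) satisfies $UU^\top=Z^\star$.*

Every nonzero column of such a $U$ is a multiple of a cluster indicator, so the partition can be read off without rounding. Both theorems are proved in Appendix B. We have not optimized the constants.

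## 4 Gaussian mixtures with unknown $K$

Let $X_i=\mu_k+\varepsilon_i$ for $i\in G_k$, with independent $\varepsilon_i\sim\mathcal N(0,\sigma^2I_d)$, and let $S=XX^\top$. Put $\Theta_{\min}=\min_{k\ne l}\|\mu_k-\mu_l\|$ and
$$
\overline\Theta^2=4\sigma^2\Big(1+\sqrt{1+\frac d{m\log n}}\Big)\log n,\qquad m=\min_{k\ne l}\frac{2n_kn_l}{n_k+n_l}.
$$
Chen and Yang (2021) prove that the SDP is exact above this threshold. For equal sizes, they also prove that no estimator achieves exact recovery below it in the minimax sense.

**Assumption A.** The integer $K\ge2$ and a number $\zeta>0$ are fixed. As $n\to\infty$, we have $n_k/n\to\vartheta_k>0$, the ratios $\|\mu_k-\mu_l\|/\Theta_{\min}$ have finite limits, and $\Theta_{\min}^2\ge(1+\zeta)\overline\Theta^2$. The dimension $d$ may depend arbitrarily on $n$.

We now drop the trace bound. For a small constant $\eta>0$, take
$$
\kappa=\infty,\qquad\tau=1,\qquad L=\eta\,n\Theta_{\min}^2,\qquad\lambda=d\sigma^2+L.\tag{7}
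$$
Then $s_j=m_j/n$. These choices need the noise level and the order of the separation, but only an upper bound on $K$.

Call $U$ *weakly critical* if it satisfies the first-order conditions and its Hessian is positive semidefinite along feasible directions supported on its positive entries. These are conditions (a) and (b) of Lemma 1 in Appendix A. They involve no copositivity.

For a nonzero column $j$, put $\omega=\min(q_j,1/n)$ entrywise, $\Omega=\operatorname{diag}(\omega)$ and $N=I-q_j\mathbf 1^\top$. Let $v$ be a top unit eigenvector of
$$
H=\Omega^{1/2}N^\top(S-\lambda I)N\,\Omega^{1/2}.
$$
A product with $H$ costs $O(nd)$. Set $x_j=\Omega\operatorname{sign}(v)$ and $\xi_j=Nx_j$. Column $j$ *passes the split test* if
$$
\xi_j^\top(\lambda I-S)\xi_j\ge-9L/n .
$$
To *split* the column is to replace $p_j$ and one zero column by the two columns $\frac{m_j}2(q_j\pm x_j/2)$. This preserves feasibility.

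The *planted factor* has columns $\mathbf 1_{G_k}/\sqrt{n_k}$ and $r-K$ zero columns, in any order.

**Theorem 3 (One spare column suffices).** *Under Assumption A, there is $\eta_0>0$ depending only on $\zeta$ and the limiting proportions and ratios with the following property. Fix $r>K$ and $\eta\in(0,\eta_0]$. With probability tending to one, problem (5) with parameters (7) satisfies:*

1. *The planted factor is the only second-order critical point.*
2. *Every weakly critical point has a zero column. If all its nonzero columns pass the split test, it is the planted factor.*
3. *Start from any feasible point. Repeatedly move to a weakly critical point without increasing $f$, and then split a column that fails the test. This process stops at the planted factor after a number of splits bounded independently of $n$ and $d$.*

The proof is in Appendix C.

## Appendix A: Optimality Conditions

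Throughout, $Z=UU^\top$, column indices range over the nonzero columns, and $q_{ij}$ is entry $i$ of $q_j$. We set $\psi''(s)=-L$ for $s<\tau$ and $\psi''(s)=0$ otherwise.

Let $F(P)$ and $T(P)$ be the objective and the trace as functions of $P$. Write $F'$ and $T'$ for their directional derivatives at the point considered. For a symmetric matrix $A$, the function $p\mapsto p^\top Ap/\mathbf 1^\top p$ has, at $p=mq$,
$$
\text{gradient }\ 2Aq-(q^\top Aq)\mathbf 1,\qquad\text{second derivative }\ \frac2m\,w^\top Aw\ \text{ along }y,\tag{8}
$$
where $w=y-(\mathbf 1^\top y)q$.

**Lemma 1.** *Let $U$ be second-order critical for (5), with parameters (6) or (7). There exist $\alpha\in\mathbb R^n$ and $\nu\in[0,nB]$, with $\nu=0$ if $\operatorname{tr}Z<\kappa$, such that the following hold for $A=(\lambda+\nu)I-S$ and $A_j=A+\psi'(s_j)Q$.*

*(a) For every column $j$ and probability vector $z$,*
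$$
\alpha^\top z\le z^\top A_jz-(z-q_j)^\top A_j(z-q_j),
$$
*with equality if $\operatorname{supp}z\subseteq\operatorname{supp}q_j$.*

*(b) Let $D=[D_j]$ have zero row sums and vanish wherever $P$ does. If $\operatorname{tr}Z=\kappa$, assume also $T'(D)=0$. Put $w_j=D_j-(\mathbf 1^\top D_j)q_j$, and let $\dot s_j$ be the derivative of $s_j$ along $D$. Then*
$$
\sum_j\Big(\frac2{m_j}w_j^\top A_jw_j+\psi''(s_j)\dot s_j^2\Big)\ge0 .
$$

*(c) If $U$ has two zero columns, then for every $Z'\in\mathcal C$,*
$$
\langle\lambda I-S,Z-Z'\rangle\le\nu(\operatorname{tr}Z'-\kappa)_++h\langle Q,Z'\rangle .
$$

*(d) If $\kappa=\infty$ and $U$ has a zero column, then $\alpha^\top z\le z^\top(A+hQ)z$ for every probability vector $z$.*

*Proof.* Let $\mathcal K$ be the polyhedral cone of directions, on the nonzero columns, that keep $P$ row-stochastic. If the trace bound is slack, put $\nu=0$ and $Y=0$.

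Suppose the bound is tight, so that the parameters are (6). Let $e=\mathbf 1/n$, and consider the direction in $\mathcal K$ with columns $m_j(e-q_j)$. Along it no $s_j$ increases, and $T'=-2(K-1)$. Using $\sum_jm_j(q_j-e)=0$ and (3),
$$
F'\le2\sum_jm_j(q_j-e)^\top S(q_j-e)\le2nB .
$$
So the linear program $\min\{F'(Y):Y\in\mathcal K,\ T'(Y)\le-1\}$ is feasible, with value at most $nB$. Its value is nonnegative by criticality. Let $\nu$ be this value and $Y$ a minimizer.

In both cases $F'+\nu T'\ge0$ on $\mathcal K$: by criticality in the slack case, and by linear programming duality in the tight case.

(a) Let $\alpha_i$ be the smallest entry in row $i$ of the gradient of $F+\nu T$. This minimum is attained at every $j$ with $P_{ij}>0$. Average over $i$ with weights $z$ and use (8).

(b) We use a parabolic curve, as in Ben-Tal (1980). Since $\pm D\in\mathcal K$, we have $F'(D)=0$. Terms $\psi(s_j)$ with $s_j\ge\tau$ are at their maximum, so replacing them by constants gives a smooth upper bound on $F$. Let $F''$ and $T''\ge0$ be the second derivatives along $D$ of this bound and of $T$. For $c>T''/2$, the curve $P+tD+ct^2Y$ is feasible for small $t$. Criticality gives $F''/2+c\nu\ge0$. Let $c\downarrow T''/2$ and use (8).

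(c), (d) For a probability vector $z$, let $O_z$ be the direction that adds $z$ to a zero column and subtracts $z\circ p_j$ from each nonzero column $j$. A step of length $t^2$ along $O_z$ is a smooth curve in $U$, and
$$
F'(O_z)=z^\top(\lambda I-S+hQ)z-\sum_{ij}z_iP_{ij}\,\partial_{ij}F,\qquad T'(O_z)=\|z\|^2-\sum_{ij}z_iP_{ij}\,\partial_{ij}T .
$$
When $\kappa=\infty$, the inequality $F'(O_z)\ge0$ is (d).

For (c), write $Z'=\sum_lm'_lz_lz_l^\top$ with probability vectors $z_l$ and $\sum_lm'_lz_l=\mathbf 1$. By (8),
$$
a:=\sum_lm_l'F'(O_{z_l})\le\langle\lambda I-S,Z'-Z\rangle+h\langle Q,Z'\rangle,\qquad b:=\sum_lm'_lT'(O_{z_l})=\operatorname{tr}Z'-\operatorname{tr}Z .
$$
By Carathéodory's theorem for cones in $\mathbb R^2$, some nonnegative combination $O$ of two of the $O_{z_l}$, placed in the two zero columns, has $F'(O)=a$ and $T'(O)=b$. For $c>b_+$, the curve $P+t^2(O+cY)$ is feasible for small $t$. Hence $a+\nu b_+\ge0$, which gives (c). ∎

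**Lemma 2.** *Suppose (a) holds with $\lambda,\nu\ge0$, and put $\lambda_j=\lambda+\nu+\psi'(s_j)/\kappa$. Then for all $i,i',j$,*
$$
\lambda_j(q_{ij}-q_{i'j})\le\max_l\,(e_i-e_{i'})^\top S(q_j-q_l).
$$
*In particular, $\lambda_jq_{ij}\le\lambda_j/n+B$.*

*Proof.* The right side is nonnegative, so assume $q_{ij}>0$. Rows $i$ and $i'$ of $P$ both sum to one, so some column $l$ has $q_{i'l}>0$ and $q_{il}\le q_{i'l}$. Applying (a) with $z=e_i$ and $z=e_{i'}$ gives
$$
2(e_i-e_{i'})^\top A_jq_j\ \le\ \alpha_i-\alpha_{i'}\ \le\ 2(e_i-e_{i'})^\top A_lq_l .
$$
Expand both sides and drop the term $\lambda_l(q_{il}-q_{i'l})\le0$. For the last claim, choose $i'$ with $q_{i'j}\le1/n$ and use (3). ∎

## Appendix B: Proofs of Theorems 1 and 2

**Lemma 3.** *With parameters (6) and $r\ge50$, a second-order critical point has at most one nonzero column with $s_j\le\tau/2$.*

*Proof.* Note that $\tau\le1/10$. Such a column has $\psi'(s_j)\ge Ls_j$, so $\lambda_j\ge10nBs_j$. Since $m_j\le ns_j$, Lemma 2 gives
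$$
P_{ij}\le\frac{m_j}n+\frac{m_jB}{\lambda_j}\le s_j+\frac1{10}\le0.15 .
$$
By the AM–GM inequality, also $\|p_j\|^2=m_j\|u_j\|^2\le nKs_j^2/4$.

Suppose columns 1 and 2 are both of this kind. For $(a_1,a_2)\ne0$, define, with entrywise division,
$$
g=\frac{a_1p_1+a_2p_2}{\mathbf 1-p_1-p_2},\qquad D_1=a_1p_1,\quad D_2=a_2p_2,\quad D_l=-g\circ p_l\ \ (l>2).
$$
The rows of $D$ sum to zero. Choose $(a_1,a_2)$ so that $T'(D)=0$, and put $\Sigma=a_1^2s_1^2+a_2^2s_2^2>0$. Then $w_1=w_2=0$, $\dot s_1^2+\dot s_2^2=\Sigma$, and
$$
\|g\|^2\le\frac2{0.7^2}\cdot\frac{nK}4\,\Sigma\le1.1\,nK\Sigma .
$$

For $l>2$ we have $w_l=-p_l\circ(g-(q_l^\top g)\mathbf 1)$ and $\lambda_l\le\nu+h/K\le2nB$. Lemma 2 gives $\lambda_lq_{il}\le3B$. By (3) and Cauchy–Schwarz,
$$
\frac{w_l^\top A_lw_l}{m_l}\le\frac{\lambda_l\|w_l\|^2+\frac B4\|w_l\|_1^2}{m_l}\le\frac{13B}4\sum_iP_{il}(g_i-q_l^\top g)^2\le\frac{13B}4\sum_iP_{il}g_i^2 .
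$$
Lemma 1(b) now yields $10nBK\Sigma\le6.5B\|g\|^2\le7.2\,nBK\Sigma$, a contradiction. ∎

*Proof of Theorem 1.* Since $\sum_js_j\le2$, at most $4/\tau=0.8r$ columns have $s_j>\tau/2$. By Lemma 3, at least $0.2r-1\ge2$ columns are zero. For $Z'\in\mathcal C$ with $\operatorname{tr}Z'\le K$, Lemma 1(c) gives $\langle S,Z'-Z\rangle\le2h=100nBK/r$. ∎

*Proof of Theorem 2.* Put $b=nB$, $\rho=\rho(Z)$ and $\epsilon=(50K/r)^{1/3}<\gamma/10$, so that $h=\epsilon^3b$. Theorem 1 and (4) give $\rho\le2\epsilon^3/\gamma\le\epsilon^2/5$.

**Step 1: the multiplier nearly dominates the scatter within clusters.** We claim that
$$
w^\top Aw\ge-\epsilon b\|w\|^2\qquad\text{for every zero-sum }w\text{ supported in one }G_k.\tag{9}
$$
Let $\theta$ be the top eigenvalue of $S$ compressed to this subspace, with unit eigenvector $v$. We may assume $\theta>\nu$. By (3), $\theta\le b/4$ and
$$
\theta|v_i-v_{i'}|=|(e_i-e_{i'})^\top Sv|\le B\sqrt{n_k}/2\qquad(i,i'\in G_k).
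$$
Since $v$ sums to zero, the number $t=2\theta/b\le1/2$ satisfies $t\|v\|_\infty\le n_k^{-1/2}$. Replacing the column $\mathbf 1_{G_k}/\sqrt{n_k}$ by the two columns $(\mathbf 1_{G_k}/\sqrt{n_k}\pm tv)/\sqrt2$ shows that $Z^\star+t^2vv^\top\in\mathcal C$.

Lemma 1(c), together with $\langle S,Z^\star-Z\rangle\ge0$, gives $t^2\theta\le\nu t^2+3h$. Hence $(\theta-\nu)^3\le(\theta-\nu)\theta^2\le hb^2=(\epsilon b)^3$. This proves (9).

**Step 2: compare each cluster with its nearly pure columns.** Put
$$
\pi_{jk}=\sum_{i\in G_k}q_{ij},\qquad\ell_{jk}=1-\pi_{jk},\qquad a_{jk}=\frac{m_j\pi_{jk}}{n_k},\qquad\rho_k=\sum_ja_{jk}\ell_{jk}.
$$
Then $\sum_ja_{jk}=1$ and $\sum_k\rho_k=\rho$. The sets $J_k=\{j:\ell_{jk}\le\epsilon^2\}$ are disjoint, and $\sum_{j\notin J_k}a_{jk}\le\rho_k/\epsilon^2\le1/5$. Renormalize the $a_{jk}$ on $J_k$ to probability weights $\tilde a_{jk}$. These satisfy $a_{jk}\le\tilde a_{jk}\le2a_{jk}$.

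Let $z_k=\mathbf 1_{G_k}/n_k$ and $\delta_{jk}=q_j-z_k$. Apply Lemma 1(a) with $z=z_k$, and sum with weights $n_k\tilde a_{jk}$. The equality case of (a) gives $\mathbf 1^\top\alpha=\langle A,Z\rangle+\sum_j\psi'(s_j)s_j$, and $\nu(\operatorname{tr}Z-K)=0$. Therefore
$$
\langle S,Z^\star-Z\rangle\le\sum_k\sum_{j\in J_k}\psi'(s_j)\Big[\tilde a_{jk}\Big(\frac1K+\frac{n_k}n\Big)-s_j\Big]-\sum_k\sum_{j\in J_k}\tilde a_{jk}\,n_k\,\delta_{jk}^\top A\delta_{jk}.\tag{10}
$$

**Step 3: bound the two sums.** By Cauchy–Schwarz, $\|u_j\|^2\ge a_{jk}\pi_{jk}$. Hence $s_j\ge a_{jk}\pi_{jk}(1/K+n_k/n)$, and the first sum in (10) is at most
$$
2h\sum_k\Big(1-\sum_{j\in J_k}a_{jk}\pi_{jk}\Big)\le2h\sum_k\Big(\frac{\rho_k}{\epsilon^2}+\rho_k\Big)\le4\epsilon b\rho .
$$

For the second sum, write $\delta_{jk}=w_{jk}+y_{jk}$ with $w_{jk}=q_j\circ\mathbf 1_{G_k}-\pi_{jk}z_k$. Both parts sum to zero, they are orthogonal, and $\|y_{jk}\|_1=2\ell_{jk}$. By (9), (3) and $\ell_{jk}\le\epsilon^2$,
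$$
-n_k\delta_{jk}^\top A\delta_{jk}\le\epsilon b\,n_k\|w_{jk}\|^2+b\sqrt{n_k}\,\|w_{jk}\|\,\ell_{jk}+b\,\ell_{jk}^2\le\tfrac32\epsilon b\big(n_k\|w_{jk}\|^2+\ell_{jk}\big).
$$
Moreover,
$$
\sum_{j,k}a_{jk}n_k\|w_{jk}\|^2\le\sum_jm_j\|(I-Z^\star)q_j\|^2=\operatorname{tr}Z-\langle Z^\star,Z\rangle\le\rho .
$$
So the second sum contributes at most $6\epsilon b\rho$.

Combining (4) and (10) gives $\gamma b\rho\le10\epsilon b\rho$. Thus $\rho=0$ and $Z=Z^\star$. ∎

## Appendix C: Proof of Theorem 3

Translating the data changes $f$ by a constant and leaves the split test unchanged. After translating and rescaling, we may assume $\Theta_{\min}=1$ and $\|\mu_k\|\le C$, so that $L=\eta n$. Here and below, $C$ depends only on $\zeta$ and the limits in Assumption A.

### C.1 Two probabilistic estimates

Write $X=M+W$, where $M$ holds the means and $W$ the noise. Then
$$
A=\lambda I-S=\eta nI-MM^\top-E,\qquad E=MW^\top+WM^\top+WW^\top-d\sigma^2I .
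$$
Standard Gaussian matrix bounds (Vershynin, 2018, Theorems 4.4.5 and 4.6.1) give, with probability tending to one,
$$
\|MW^\top\|\le C\sigma n,\qquad\|WW^\top-d\sigma^2I\|\le C\sigma^2\big(n+\sqrt{nd}\big).
$$
Since $\overline\Theta\le1$, it follows that
$$
\|E\|\le Cn/\sqrt{\log n}.\tag{11}
$$

The second estimate is a version of Lemma 4.1 of Chen and Yang (2021). Let $\bar X_k$ be the sample mean of $G_k$. There is $\beta=\beta(\zeta)>0$ such that, with probability tending to one,
$$
\|X_i-\bar X_l\|^2-\|X_i-\bar X_k\|^2-d\sigma^2\Big(\frac1{n_k}+\frac1{n_l}\Big)\ge\beta\qquad(i\in G_k,\ l\ne k).\tag{12}
$$

To see this, let $\Delta=\mu_k-\mu_l$, and let $\bar\varepsilon$ and $\bar\varepsilon'$ be the noise averages over $G_k\setminus\{i\}$ and $G_l$. The difference of squared distances equals
$$
2\langle\varepsilon_i,\Delta+\bar\varepsilon-\bar\varepsilon'\rangle+\|\Delta-\bar\varepsilon'\|^2-\|\bar\varepsilon\|^2+\frac{2n_k-1}{n_k^2}\|\varepsilon_i-\bar\varepsilon\|^2 .
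$$
The last three terms have total mean $\|\Delta\|^2+d\sigma^2(1/n_k+1/n_l)$. By Gaussian and chi-square concentration, they deviate from it by $o(1)$, uniformly in $i$ and $l$.

The first term is Gaussian given $\bar\varepsilon$ and $\bar\varepsilon'$. By a union bound, its square is uniformly at most
$$
8(1+\zeta/2+o(1))\,\sigma^2\log n\,\big(\|\Delta\|^2+2d\sigma^2/m\big).
$$
Now $\overline\Theta^2$ is the positive root of $x^2=8\sigma^2\log n\,(x+2d\sigma^2/m)$. So this bound is at most $\frac{1+\zeta/2+o(1)}{1+\zeta}\|\Delta\|^4$, and (12) follows.

The rest of the proof is deterministic. It assumes (11), (12) and $n$ large.

### C.2 Weakly critical points have at most $K$ nonzero columns

Let $U$ be weakly critical, and put $\chi_i=\max_l|(Eq_l)_i|$. Apply Lemma 2 to $MM^\top+E$ and $\eta n$, which define the same matrix $A$. For $i,i'$ in one cluster, it gives
$$
\eta n\,|q_{ij}-q_{i'j}|\le2(\chi_i+\chi_{i'}).
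$$
Hence $\|(I-Z^\star)q_j\|\le4\sqrt r\,\|E\|\max_l\|q_l\|/(\eta n)$. Since $\|Z^\star q_j\|^2\le1/\min_kn_k$, we get from (11)
$$
\|q_j\|^2\le C/n,\qquad\|(I-Z^\star)q_j\|^2=o(1/n).\tag{13}
$$

**Lemma 4.** *For small $\eta$ and large $n$, a weakly critical point has at most $K$ nonzero columns, each with $s_j\ge\min_k\vartheta_k/(2K)$.*

*Proof.* Suppose this fails along a sequence $n\to\infty$. Pass to a subsequence on which the set of nonzero columns is fixed, $s_j\to\bar s_j$, and $\pi_{jk}=\sum_{i\in G_k}q_{ij}\to\bar\pi_{jk}$. Let $\bar\mu_k$ realize the limiting distances between the means, and put $c_j=\sum_k\bar\pi_{jk}\bar\mu_k$. The row sums give $\sum_j\bar s_j\bar\pi_{jk}=\vartheta_k$.

Say that column $j$ *meets* cluster $k$ if $\bar\pi_{jk}>0$. By (13), its support then contains all but $o(n)$ points of $G_k$. Call a cluster *shared* if at least two columns meet it.

Let distinct columns $j,l$ meet $k$, and let $z$ be uniform on their common support in $G_k$. By (11) and (13),
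$$
(z-q_j)^\top A(z-q_j)\ \longrightarrow\ R_{jk}:=\eta\sum_{k'}\frac{(\mathbb I\{k'=k\}-\bar\pi_{jk'})^2}{\vartheta_{k'}}-\|\bar\mu_k-c_j\|^2 .
$$
The equality case of (a), applied to both columns, gives
$$
R_{jk}+\eta\bar s_j=R_{lk}+\eta\bar s_l.\tag{14}
$$
Condition (b) with $D_j=z=-D_l$ gives
$$
\frac{(z-q_j)^\top A(z-q_j)}{s_j}+\frac{(z-q_l)^\top A(z-q_l)}{s_l}\ge\eta.\tag{15}
$$
By (15), one of $R_{jk},R_{lk}$ is nonnegative. By (14), both are then at least $-\eta$. Thus $\|\bar\mu_k-c_j\|^2\le C\eta$ whenever $j$ meets a shared cluster $k$. For small $\eta$, each column therefore meets at most one shared cluster.

Suppose $j$ meets a shared cluster $k$ and a nonempty set $\mathcal I$ of unshared clusters. Then $\bar s_j\bar\pi_{jk'}=\vartheta_{k'}$ for $k'\in\mathcal I$, so
$$
\bar s_j(c_j-\bar\mu_k)=\sum_{k'\in\mathcal I}\vartheta_{k'}(\bar\mu_{k'}-\bar\mu_k).
$$
The right side belongs to a finite set that does not depend on $\eta$, and the left side has norm at most $C\sqrt\eta$. For small $\eta$ both vanish. Hence every column meeting a shared cluster $k$ has $c_j=\bar\mu_k$ and $R_{jk}\ge0$. One of these columns has $\bar s_j>0$, so the common value in (14) is positive.

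A column that meets only the shared cluster $k$ has $R_{jk}=0$, and hence $\bar s_j>0$. If there were two such columns, (15) would give $0\ge\eta$ in the limit.

Now map each column to an unshared cluster that it meets or, if there is none, to the only cluster that it meets. This map is injective, so there are at most $K$ columns. A column mapped to an unshared $k$ has $\bar s_j\ge\vartheta_k$. A column mapped to a shared $k$ has, by (14), $\bar s_j\ge\bar s_l$ for every $l$ meeting $k$, so $\bar s_j\ge\vartheta_k/K$. This contradicts the choice of the sequence. ∎

Since $r>K$, every weakly critical point has a zero column.

### C.3 Passing the test implies exact recovery

Suppose column $j$ of a weakly critical point passes the test. Let $V$ be the matrix whose row $i\in G_k$ is $\sqrt{\omega_i}\,(\mu_k-M^\top q_j)^\top$. By (13), $\|N\|\le C$, and so $\|H-VV^\top\|\le C\eta$.

Let $\Lambda=\|V\|^2$, and let $\theta$ be the top eigenvalue of $H$. Then $\theta\ge\Lambda-C\eta$ and $\|V^\top v\|^2\ge\Lambda-C\eta$. Put $y=\Omega^{1/2}\operatorname{sign}(v)$, so that $\|y\|\le1$. The test says $y^\top Hy\le9\eta$, which gives $\|V^\top y\|^2\le C\eta$. Therefore
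$$
\theta\,y^\top v=y^\top Hv\le C\sqrt\eta,\qquad y^\top v=\sum_i\sqrt{\omega_i}\,|v_i|\ge\|V^\top v\|/C .
$$
These inequalities imply $\Lambda\le C\eta^{1/3}$.

By (13), $\sum_{i\in G_k}\omega_i\ge\vartheta_k\pi_{jk}-o(1)$. Since $V$ has rank at most $K$ and the means are at distance at least one,
$$
1-\max_k\pi_{jk}\le2\sum_k\pi_{jk}\|\mu_k-M^\top q_j\|^2\le C\|V\|_F^2+o(1)\le C\eta^{1/3}.
$$

Suppose all columns pass. Each cluster $k$ gives mass at least $n_k/K$ to some column. For small $\eta$, it must be the majority cluster of that column. So there are exactly $K$ nonzero columns, one per cluster. Let $P^\star$ be the corresponding planted assignment. The misassigned mass $\ell=\frac12\sum_{ij}|P_{ij}-P^\star_{ij}|$ is at most $C\eta^{1/3}n$.

Let $g(t)=F(P^\star+t(P-P^\star))$. First-order criticality of $P$ gives $g'(1)\le0$. By (8) and (12), at $P^\star$ we have $\partial_{il}F-\partial_{ik}F\ge\beta-C\eta$ for $i\in G_k$ and $l\ne k$. Hence $g'(0)\ge\beta\ell/2$.

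Along the segment every column has mass at least $n/C$, and $A\succeq-MM^\top$ by (11). So (8) gives $g''\ge-C\ell^2/n$. Thus
$$
0\ge g'(1)\ge\ell\,\big(\beta/2-C\eta^{1/3}\big),
$$
and $\ell=0$ for small $\eta$. This proves part 2.

### C.4 Parts 1 and 3

Let $U$ be second-order critical. It is weakly critical by Lemma 1, so it has a zero column. Let $z$ be the normalization of $q_j+x_j/2$ to a probability vector. It is supported in $\operatorname{supp}q_j$, and
$$
z-q_j=\frac{\xi_j}{2+\mathbf 1^\top x_j},\qquad|\mathbf 1^\top x_j|\le1 .
$$
The equality case of Lemma 1(a), combined with Lemma 1(d), gives $(z-q_j)^\top A(z-q_j)\ge-L/n$. So every column passes the test, and $U$ is the planted factor by part 2. A global minimizer exists by compactness and is second-order critical, so the planted factor is indeed critical. This proves part 1.

For part 3, suppose column $j$ fails the test. The two new columns have the form $m^\pm q_j\pm m_j\xi_j/4$, where their masses satisfy $m^++m^-=m_j$. The quadratic part of $f$ changes by
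$$
\frac{m_j^2}{16}\Big(\frac1{m^+}+\frac1{m^-}\Big)\xi_j^\top A\xi_j\le-\frac94\eta m_j .
$$
The penalty increases by at most $Ls_j=\eta m_j$. By Lemma 4, each split therefore lowers $f$ by at least $\eta n/C$.

Finally, $f\ge-\|M\|_F^2\ge-Cn$ on the feasible set. At a weakly critical point the trace is at most the number of nonzero columns, so $f\le Cn$ there. Hence at most $C/\eta$ splits occur, and by part 2 the process ends at the planted factor. ∎
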